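\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\ind}[1]{\bm{1}\{#1\}}

\begin{document}

\title{On the Chernoff ratio for stochastic blockmodel graphs with vertex covariates: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the edges of a network depend on both latent communities and observed vertex covariates, a spectral algorithm can either embed the graph as it is or first remove the covariate effect. Mu, Mele, Hao, Cape, Athreya, and Priebe compared these two choices through a ratio of Chernoff informations, and their main theorem gives this ratio in closed form for the balanced homogeneous $K$-block model with one binary covariate. We give a short, self-contained proof of that theorem. The separation between two blocks is written as the best signal-to-noise ratio of a linear statistic. One explicit statistic gives a lower bound, and a swap of labels together with the triangle inequality gives the matching upper bound. No latent position and no matrix inverse is computed, and one calculation yields both the numerator and the denominator of the ratio. The same calculation covers any number of balanced categorical covariates, with effects of either sign.
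\end{abstract}

\begin{IEEEkeywords}
Stochastic blockmodel, vertex covariate, adjacency spectral embedding, Chernoff ratio, linear discriminant.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:1}

\IEEEPARstart{M}{any} networks come with attributes attached to their vertices, and these attributes can influence which edges are present. In the stochastic blockmodel (SBM)~\cite{Holland1983}, a binary attribute of this kind splits each of $K$ latent communities in two, so that the graph exhibits $2K$ blocks. An analyst who wants the $K$ communities must decide whether to work with the $2K$ blocks or to adjust for the attribute first.

Spectral methods that use covariates have been developed in~\cite{Binkiewicz2017,Mele2023,Hehir2022}. The rows of a spectral embedding are asymptotically Gaussian~\cite{Tang2018,RubinDelanchy2022}, so embeddings can be compared through the Chernoff information~\cite{Chernoff1952} between the Gaussian components. This criterion was proposed in~\cite{Tang2018}, evaluated for homogeneous balanced models without covariates in~\cite{Cape2019}, and later applied to weighted graphs~\cite{Gallagher2024}, network sampling~\cite{MuPark2022}, and degree normalization~\cite{ParkHao2026}.

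For the homogeneous balanced model with one binary covariate, Mu et al.~\cite[Theorem~2]{Mu2022} obtained the Chernoff ratio of two spectral algorithms in closed form. Theirs is the only proof we know. It constructs Cholesky latent positions by induction on $K$ and inverts three $(K+1)\times(K+1)$ matrices, one for each type of block pair, by repeated use of the Sherman--Morrison--Woodbury formula. Two rational identities then eliminate the third type of pair, and the denominator of the ratio is taken from~\cite{Cape2019}. For an invertible block matrix, a formula of Gallagher et al.~\cite{Gallagher2024} avoids latent positions. Here, however, the $2K\times 2K$ block matrix has rank $K+1$, and that formula does not apply (Remark~\ref{rem:rank}).

In this work, we prove the theorem of Mu et al.\ on its whole parameter range without these computations. We first express the separation of two blocks as the largest value, over linear statistics, of a difference of means divided by a sum of standard deviations. This quotient is classical: it is the criterion for the minimax linear discriminant of Anderson and Bahadur~\cite{Anderson1962}, and it reappears in the minimax probability machine~\cite{Lanckriet2002}. We then maximize it by the standard device of averaging over a symmetry. Symmetry is used in~\cite{Cape2019,Mu2022} to reduce the number of block pairs. Our observation is that it also determines the optimal statistic for the pairs that matter, and that this same statistic bounds all the other pairs.

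The article is organized as follows. Section~\ref{sec:2} defines the models, and Section~\ref{sec:3} recalls the two algorithms. Section~\ref{sec:4} defines the Chernoff ratio and states the results. Section~\ref{sec:5} discusses their scope and interpretation. The Appendix contains the complete proofs.

\section{Models and Spectral Embedding}
\label{sec:2}

It is convenient to index blocks by a finite set $\Omega$.

\begin{definition}[Stochastic Blockmodel~\cite{Holland1983}]
Let $\bM\in[0,1]^{\Omega\times\Omega}$ be symmetric and nonzero, and let $\bm{\pi}$ be a positive probability vector on $\Omega$. In the SBM with parameters $(\bM,\bm{\pi})$, the $n$ vertices receive independent labels from $\bm{\pi}$. Given the labels, edges are independent, and two vertices labeled $x$ and $y$ are adjacent with probability $\bM_{xy}$. The model is balanced if $\bm{\pi}$ is uniform.
\end{definition}

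Let $d$ be the rank of $\bM$, and let $\bJ$ be the $d\times d$ diagonal matrix listing the signs of its nonzero eigenvalues, positive signs first. \emph{Latent positions} are any vectors $\bnu_x\in\R^d$ with
\begin{equation}
\label{eq:latent}
\bnu_x^\top\bJ\bnu_y=\bM_{xy}\qquad(x,y\in\Omega).
\end{equation}
They exist by the spectral theorem, and we use nothing about them beyond Eq.~\eqref{eq:latent}.

\begin{definition}[Additive Homogeneous Model]
\label{def:additive}
Let $\Omega=\prod_{j=1}^r\{1,\dots,m_j\}$ with every $m_j\ge2$. An additive homogeneous model is a balanced SBM on $\Omega$ with
\begin{equation}
\label{eq:additive}
\bM_{xy}=b+\sum_{j=1}^r\theta_j\ind{x_j=y_j},
\end{equation}
where every $\theta_j$ is nonzero.
\end{definition}

The two models compared in~\cite{Mu2022} are the cases $r=1$ and $r=2$ below. As there, the parameters satisfy
\begin{equation}
\label{eq:range}
K\ge2,\qquad 0<b<a<1,\qquad 0<\beta\le1-a.
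\end{equation}

\begin{example}[$K$-block Homogeneous Model]
\label{ex:B}
Take $r=1$, $m_1=K$, and $\theta_1=a-b$. The resulting matrix $\bB$ has $a$ on the diagonal and $b$ elsewhere.
\end{example}

\begin{example}[$K$-block Homogeneous Model with One Binary Covariate]
\label{ex:BZ}
Take $r=2$, $(m_1,m_2)=(K,2)$, and $(\theta_1,\theta_2)=(a-b,\beta)$. A label $x=(x_1,x_2)$ consists of a community and a covariate value, and the resulting matrix $\bB_Z$ has entries
\begin{equation}
(\bB_Z)_{xy}=\bB_{x_1y_1}+\beta\ind{x_2=y_2}.
\end{equation}
\end{example}

\begin{definition}[Adjacency Spectral Embedding]
For a symmetric $n\times n$ matrix $\mathbf{A}$, let the diagonal matrix $\bm{\Lambda}$ hold its $d$ eigenvalues of largest modulus, and let the columns of $\mathbf{U}$ be corresponding orthonormal eigenvectors. The adjacency spectral embedding (ASE) sends vertex $i$ to the $i$th row $\widehat{\mathbf{X}}_i$ of $\mathbf{U}|\bm{\Lambda}|^{1/2}$.
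\end{definition}

\section{Model-based Spectral Algorithms}
\label{sec:3}

Suppose that the adjacency matrix $\mathbf{A}$ follows Example~\ref{ex:BZ} and that vertex $i$ has covariate $Z_i$. Algorithm~1 of~\cite{Mu2022} clusters the ASE of $\mathbf{A}$ into the blocks of $\bB_Z$ and then merges them into communities. Algorithm~2 computes an estimate $\widehat\beta$ and clusters the ASE of the adjusted matrix
\begin{equation}
\label{eq:adjusted}
\widetilde{\mathbf{A}}_{ii'}=\mathbf{A}_{ii'}-\widehat\beta\,\ind{Z_i=Z_{i'}}.
\end{equation}

In~\cite{Mu2022}, Algorithm~1 is scored by the Chernoff information of the SBM with matrix $\bB_Z$, and Algorithm~2 by that of the SBM with matrix $\bB$. We keep these definitions, and comment on the second in Section~\ref{sec:5}.

\section{Spectral Inference Performance}
\label{sec:4}

\subsection{Chernoff Ratio}

\subsubsection{Main idea}

To decide whether a vertex has label $x$ or $y$, give each label $z$ a score $f(z)$ and add up the scores of the neighbors of the vertex. A score is good if the two possible means of this sum are far apart relative to its two possible standard deviations. Directions in the embedding correspond exactly to scores in the column space of $\bM$, and the leading term of the Chernoff information measures the best such score. In an additive homogeneous model, the best score for the hardest pair is a difference of two indicators.

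\subsubsection{Mathematical details}

Throughout, $\E$ denotes expectation over a label $z$ drawn from $\bm{\pi}$, and $v(p)=p(1-p)$. Put
\begin{equation}
\label{eq:Sigma}
\begin{split}
\bDel&=\E\big[\bnu_z\bnu_z^\top\big],\\
\bGam_x&=\E\big[v(\bM_{xz})\,\bnu_z\bnu_z^\top\big],\\
\bSig_x&=\bJ\bDel^{-1}\bGam_x\bDel^{-1}\bJ.
\end{split}
\end{equation}
The following result motivates the definition of the Chernoff ratio. It is not used in evaluating it.

\begin{theorem}[Central Limit Theorem for ASE~\cite{RubinDelanchy2022}]
\label{thm:clt}
For the SBM with fixed parameters $(\bM,\bm{\pi})$, there are matrices $\mathbf{Q}_n$ with $\mathbf{Q}_n\bJ\mathbf{Q}_n^\top=\bJ$ such that, for a fixed vertex $i$ conditioned to have label $x$, the vector $\sqrt n\,(\mathbf{Q}_n\widehat{\mathbf{X}}_i-\bnu_x)$ converges in distribution to $\mathcal{N}(\bm{0},\bSig_x)$.
\end{theorem}

Suppose that every $\bSig_x$ is nonsingular, and write
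\begin{equation}
\begin{split}
\bSig_{xy}(t)&=t\bSig_x+(1-t)\bSig_y,\\
q_{xy}(t)&=t(1-t)(\bnu_x-\bnu_y)^\top\bSig_{xy}(t)^{-1}(\bnu_x-\bnu_y).
\end{split}
\end{equation}
The smallest Chernoff information between two of the distributions $\mathcal{N}(\bnu_x,\bSig_x/n)$ is~\cite{Tang2018}
\begin{equation*}
\rho_n(\bM)=\min_{x\ne y}\sup_{0<t<1}\left[\frac n2 q_{xy}(t)+\frac12\log\frac{|\bSig_{xy}(t)|}{|\bSig_x|^t|\bSig_y|^{1-t}}\right].
\end{equation*}
The logarithmic term is independent of $n$ and continuous on $[0,1]$. Hence $2\rho_n(\bM)/n\to\rho(\bM)$, where
\begin{equation}
\label{eq:rho}
\rho(\bM)=\min_{x\ne y}C_{xy},\qquad C_{xy}=\sup_{0<t<1}q_{xy}(t).
\end{equation}
With $\rho_1^*=\rho(\bB_Z)$ and $\rho_2^*=\rho(\bB)$, both of which turn out to be positive, the \emph{Chernoff ratio} of~\cite{Mu2022} is
\begin{equation}
\label{eq:ratio}
\rho^*=\lim_{n\to\infty}\frac{\rho_n(\bB_Z)}{\rho_n(\bB)}=\frac{\rho_1^*}{\rho_2^*}.
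\end{equation}
It depends only on the model parameters, so it is the same whether the block sizes are random or, as in~\cite{Mu2022}, exactly equal.

Let $V$ be the column space of $\bM$, viewed as a space of functions on $\Omega$. For any $f:\Omega\to\R$, define
\begin{equation}
\label{eq:LN}
\begin{split}
L_{xy}(f)&=\E\big[(\bM_{xz}-\bM_{yz})f(z)\big],\\
\|f\|_x&=\big(\E\big[v(\bM_{xz})f(z)^2\big]\big)^{1/2},\\
N_{xy}(f)&=\|f\|_x+\|f\|_y.
\end{split}
\end{equation}
Thus $L_{xy}$ is linear and $N_{xy}$ is a seminorm.

\begin{proposition}
\label{prop:1}
In any SBM, $\bSig_x$ is nonsingular if and only if $\|f\|_x>0$ for all nonzero $f\in V$. If $\bSig_x$ and $\bSig_y$ are nonsingular, then
\begin{equation}
\label{eq:variational}
C_{xy}=\sup_{f\in V\setminus\{0\}}\frac{L_{xy}(f)^2}{N_{xy}(f)^2}.
\end{equation}
\end{proposition}

Eq.~\eqref{eq:variational} is the criterion of~\cite{Anderson1962} written in terms of $\bM$. A direct proof is given in the Appendix.

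\subsection{Additive Homogeneous Model}

For the model of Definition~\ref{def:additive}, put
\begin{equation}
\label{eq:s}
s_j=\E\big[v(\bM_{xz})\mid z_j=x_j\big]+\E\big[v(\bM_{xz})\mid z_j=k\big],
\end{equation}
where $k\ne x_j$. This number depends on neither $x$ nor $k$, because $\bM_{xz}$ is a function of the indicators $\ind{z_h=x_h}$, which are independent with means $1/m_h$.

\begin{proposition}
\label{prop:2}
For an additive homogeneous model in which every $\bSig_x$ is nonsingular, each $s_j$ is positive and
\begin{equation}
\label{eq:general}
\rho(\bM)=\min_{1\le j\le r}\frac{\theta_j^2}{m_js_j}.
\end{equation}
\end{proposition}

The proof is in the Appendix. The next two statements are the results of~\cite{Mu2022}, and both follow by substitution in Eq.~\eqref{eq:general}. We use the notation of that paper,
\begin{equation}
\begin{gathered}
\phi_a=a(1-a),\qquad\phi_b=b(1-b),\\
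\phi_\beta=\beta(1-a-b-\beta).
\end{gathered}
\end{equation}

\subsection{Two-block Homogeneous Model with One Binary Covariate}

With two communities, the form of the ratio is decided by whether the covariate effect exceeds the community effect.

\begin{corollary}[{\cite[Corollary~1]{Mu2022}}]
\label{cor:two}
Under Eq.~\eqref{eq:range} with $K=2$,
\begin{equation}
\rho^*=\frac{\phi_a+\phi_b}{\phi_a+\phi_b+\phi_\beta}\,\min\left\{\frac{\beta^2}{(a-b)^2},\,1\right\}.
\end{equation}
\end{corollary}

\subsection{$K$-block Homogeneous Model with One Binary Covariate}

We now state the main theorem.

\begin{theorem}[{\cite[Theorem~2]{Mu2022}}]
\label{thm:main}
For the balanced models of Examples~\ref{ex:B} and~\ref{ex:BZ}, with parameters as in Eq.~\eqref{eq:range}, the Chernoff ratio in Eq.~\eqref{eq:ratio} is well defined and equals
\begin{equation}
\label{eq:main}
\rho^*=
\begin{cases}
\dfrac{K^2\beta^2(\phi_a+\phi_b)}{2(a-b)^2D_4}&\text{if }\delta\le0,\\[1.2em]
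\dfrac{\phi_a+\phi_b}{\phi_a+\phi_b+\phi_\beta}&\text{if }\delta>0,
\end{cases}
\end{equation}
where
\begin{equation}
\begin{split}
D_3&=K-2a-2(K-1)b-K\beta,\\
D_4&=2\phi_a+2(K-1)\phi_b+\beta D_3,\\
\delta&=K^2\beta^2(\phi_a+\phi_b+\phi_\beta)-2(a-b)^2D_4.
\end{split}
\end{equation}
\end{theorem}

The proof, in the Appendix, also explains the two cases. If $\delta\le0$, a hardest pair of blocks differs only in the covariate. If $\delta>0$, a hardest pair differs only in the community. The constant $D_4/(2K)$ is the average variance of an edge given the labels.

\begin{remark}
\label{rem:rank}
If $\bM$ is invertible with entries in $(0,1)$, then $V$ contains every function on $\Omega$, and
\begin{equation*}
q_{xy}(t)=\E\left[\frac{t(1-t)(\bM_{xz}-\bM_{yz})^2}{t\,v(\bM_{xz})+(1-t)\,v(\bM_{yz})}\right].
\end{equation*}
Up to normalization, this is the formula of~\cite{Gallagher2024}. It fails for $\bB_Z$. Indeed, let $x$ and $y$ differ only in the covariate, and put $W=\frac12[v(\bM_{xz})+v(\bM_{yz})]$ with $\bM=\bB_Z$. At $t=\frac12$ the right side is $\frac14\beta^2\,\E[1/W]$, whereas the Appendix shows that $C_{xy}=\frac14\beta^2/\E[W]$. The latter is strictly smaller unless $W$ is constant. The restriction to $V$ in Eq.~\eqref{eq:variational} is therefore essential.
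\end{remark}

\section{Discussion}
\label{sec:5}

The proof of Theorem~\ref{thm:main} rests on evaluating one score. That evaluation gives the quantities called $C_{12}$ and $C_{13}$ in~\cite{Mu2022}, as well as the denominator from~\cite{Cape2019}. It also shows that $C_{14}\ge\max\{C_{12},C_{13}\}$ for blocks that differ in both coordinates, so the most involved of the three original expressions is never needed.

Proposition~\ref{prop:2} requires neither binary covariates nor a positive semidefinite block matrix. For instance, give the covariate in Example~\ref{ex:BZ} any number $m\ge2$ of levels, and assume only that $a\ne b$, $\beta\ne0$, and all edge probabilities lie in $(0,1)$. Then Eq.~\eqref{eq:general} reads
\begin{equation}
\rho(\bB_Z)=\min\left\{\frac{(a-b)^2}{K(\phi_a+\phi_b+\frac2m\phi_\beta)},\ \frac{K\beta^2}{mD_4}\right\}.
\end{equation}
This covers the homogeneous models with five levels, including those with $\beta<0$, that were studied by simulation in~\cite{Mu2022}.

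Finally, we note a point of interpretation, on which Theorem~\ref{thm:main} does not depend. The benchmark $\rho_2^*$ describes a graph generated with no covariate effect. The subtraction in Eq.~\eqref{eq:adjusted}, even with $\widehat\beta=\beta$, gives a matrix with the means of $\bB$ but the variances of $\bB_Z$. By~\cite[Corollary~1]{Gallagher2024}, Theorem~\ref{thm:clt} holds for blockmodels with bounded edge weights, with latent positions taken from the block means and with $v(\bM_{xz})$ in Eq.~\eqref{eq:Sigma} replaced by the block variance. After averaging over the covariate, this is Example~\ref{ex:B} with $v(p)$ replaced by $\frac12[v(p)+v(p+\beta)]$. The proofs of Propositions~\ref{prop:1} and~\ref{prop:2} work for any nonnegative function $v$. For known $\beta$, the separation of the communities in the adjusted embedding is therefore
\begin{equation}
\widetilde\rho_2=\frac{(a-b)^2}{K(\phi_a+\phi_b+\phi_\beta)}.
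\end{equation}
By Eq.~\eqref{eq:rho1} below, $\rho_1^*\le\widetilde\rho_2$ throughout the parameter range. Thus the values $\rho^*>1$ in Theorem~\ref{thm:main} come from the choice of benchmark. We make no claim about the effect of estimating $\beta$.

\appendices

\section{Linear Scores and Chernoff Ratio}

When the pair $x,y$ is fixed, we write $L=L_{xy}$ and $N=N_{xy}$.

\subsection{Proof of Proposition~\ref{prop:1}}

\begin{proof}
To $\bw\in\R^d$ associate the function $f(z)=\bw^\top\bnu_z$. The choice $\bw=\bJ\bnu_x$ gives column $x$ of $\bM$, and $\dim V=d$, so $\bw\mapsto f$ is a linear bijection from $\R^d$ onto $V$. Since $\bw^\top\bDel\bw=\E[f(z)^2]$, the matrix $\bDel$ is nonsingular, and $\bu=\bJ\bDel\bw$ also ranges over $\R^d$. Eqs.~\eqref{eq:latent} and~\eqref{eq:Sigma} give
\begin{equation}
\begin{split}
\bu^\top\bnu_x&=\E\big[\bw^\top\bnu_z\,\bnu_z^\top\bJ\bnu_x\big]=\E\big[f(z)\bM_{xz}\big],\\
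\bu^\top\bSig_x\bu&=\bw^\top\bGam_x\bw=\|f\|_x^2.
\end{split}
\end{equation}
The second line proves the criterion for nonsingularity.

For a positive definite matrix $\mathbf{S}$ and a vector $\mathbf{e}$, the Cauchy--Schwarz inequality gives $\mathbf{e}^\top\mathbf{S}^{-1}\mathbf{e}=\sup_{\bu\ne\bm{0}}(\bu^\top\mathbf{e})^2/(\bu^\top\mathbf{S}\bu)$. Therefore
\begin{equation}
C_{xy}=\sup_{f\in V\setminus\{0\}}\ \sup_{0<t<1}\ \frac{t(1-t)L(f)^2}{t\|f\|_x^2+(1-t)\|f\|_y^2}.
\end{equation}
The denominator equals
\begin{equation*}
t(1-t)N(f)^2+\big(t\|f\|_x-(1-t)\|f\|_y\big)^2,
\end{equation*}
and the last square vanishes at $t=\|f\|_y/N(f)\in(0,1)$. So the inner supremum is $L(f)^2/N(f)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:2}}

\begin{proof}
It suffices to show that $C_{xy}\ge\theta_j^2/(m_js_j)$ whenever $x_j\ne y_j$, with equality if $x$ and $y$ agree in all other coordinates.

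\emph{Lower bound.} Consider the score
\begin{equation}
g(z)=\ind{z_j=x_j}-\ind{z_j=y_j}.
\end{equation}
It lies in $V$, since $\theta_jg(z)=\bM_{xz}-\bM_{x'z}$, where $x'$ is $x$ with its $j$th coordinate changed to $y_j$. The difference $\bM_{xz}-\bM_{yz}$ is $\theta_jg(z)$ plus a function of the other coordinates of $z$. These coordinates are independent of $g(z)$, which has mean zero, so
\begin{equation*}
L(g)=\theta_j\,\E\big[g(z)^2\big]=2\theta_j/m_j.
\end{equation*}
By Eq.~\eqref{eq:s}, $\|g\|_x^2=\|g\|_y^2=s_j/m_j$. Proposition~\ref{prop:1} now gives $s_j>0$ and
\begin{equation}
\label{eq:lower}
C_{xy}\ge\frac{L(g)^2}{N(g)^2}=\frac{\theta_j^2}{m_js_j}.
\end{equation}

\emph{Equality.} Suppose that $x$ and $y$ differ only in coordinate $j$. Let $\sigma:\Omega\to\Omega$ exchange the values $x_j$ and $y_j$ in that coordinate. This involution preserves the uniform distribution and satisfies $\bM_{x,\sigma(z)}=\bM_{yz}$. Hence, for every $f$,
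\begin{equation*}
L(f\circ\sigma)=-L(f),\qquad N(f\circ\sigma)=N(f).
\end{equation*}
By Eq.~\eqref{eq:additive}, every $f\in V$ has the form $f(z)=\sum_hf_h(z_h)$, so
\begin{equation*}
f-f\circ\sigma=c\,g,\qquad c=f_j(x_j)-f_j(y_j).
\end{equation*}
Applying $L$ gives $cL(g)=2L(f)$, and the triangle inequality gives $|c|N(g)\le2N(f)$. Consequently
\begin{equation*}
|L(f)|=\tfrac12|c|\,|L(g)|\le\frac{|L(g)|}{N(g)}\,N(f).
\end{equation*}
Thus $g$ attains the supremum in Eq.~\eqref{eq:variational}, and Eq.~\eqref{eq:lower} is an equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:two}}

\begin{proof}
We first check nonsingularity by Proposition~\ref{prop:1}. It is immediate when all entries of the block matrix lie in $(0,1)$. Under Eq.~\eqref{eq:range}, the only exception is the diagonal of $\bB_Z$ when $a+\beta=1$. In that case, a function $f\in V$ with $\|f\|_x=0$ vanishes away from $x$. Choose $y$ differing from $x$ in both coordinates. Since $f(z)=f_1(z_1)+f_2(z_2)$, we get $f(x)=f(x_1,y_2)+f(y_1,x_2)-f(y)=0$, so $f=0$.

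For $\bB$ we have $s_1=\phi_a+\phi_b$, and Proposition~\ref{prop:2} gives
\begin{equation}
\label{eq:rho2}
\rho_2^*=\frac{(a-b)^2}{K(\phi_a+\phi_b)}.
\end{equation}
For $\bB_Z$, put
\begin{equation*}
\psi(p)=v(p)+v(p+\beta)=2v(p)+\beta(1-2p-\beta).
\end{equation*}
Averaging over the other coordinate in Eq.~\eqref{eq:s} gives
\begin{equation}
\begin{split}
s_1&=\frac{\psi(a)+\psi(b)}{2}=\phi_a+\phi_b+\phi_\beta,\\
s_2&=\frac{\psi(a)+(K-1)\psi(b)}{K}=\frac{D_4}{K}.
\end{split}
\end{equation}
By Proposition~\ref{prop:2}, both are positive and
\begin{equation}
\label{eq:rho1}
\rho_1^*=\min\left\{\frac{(a-b)^2}{K(\phi_a+\phi_b+\phi_\beta)},\ \frac{K\beta^2}{2D_4}\right\}.
\end{equation}
The second entry minus the first is $\delta/(2Ks_1D_4)$, which has the sign of $\delta$. Dividing Eq.~\eqref{eq:rho1} by Eq.~\eqref{eq:rho2} proves Eq.~\eqref{eq:main}. For $K=2$ we have $s_2=s_1$, and the same division gives Corollary~\ref{cor:two}.
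\end{proof}

\begin{thebibliography}{99}

\bibitem{Holland1983}
P.~W. Holland, K.~B. Laskey, and S.~Leinhardt, ``Stochastic blockmodels: First steps,'' \emph{Social Networks}, vol.~5, no.~2, pp.~109--137, 1983.

\bibitem{Binkiewicz2017}
N.~Binkiewicz, J.~T. Vogelstein, and K.~Rohe, ``Covariate-assisted spectral clustering,'' \emph{Biometrika}, vol.~104, no.~2, pp.~361--377, 2017.

\bibitem{Mele2023}
A.~Mele, L.~Hao, J.~Cape, and C.~E. Priebe, ``Spectral estimation of large stochastic blockmodels with discrete nodal covariates,'' \emph{J. Bus. Econom. Statist.}, vol.~41, no.~4, pp.~1364--1376, 2023.

\bibitem{Hehir2022}
J.~Hehir, X.~Niu, and A.~Slavkovi\'c, ``Perfect spectral clustering with discrete covariates,'' arXiv:2205.08047, 2022.

\bibitem{Tang2018}
M.~Tang and C.~E. Priebe, ``Limit theorems for eigenvectors of the normalized Laplacian for random graphs,'' \emph{Ann. Statist.}, vol.~46, no.~5, pp.~2360--2415, 2018.

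\bibitem{RubinDelanchy2022}
P.~Rubin-Delanchy, J.~Cape, M.~Tang, and C.~E. Priebe, ``A statistical interpretation of spectral embedding: The generalised random dot product graph,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~84, no.~4, pp.~1446--1473, 2022.

\bibitem{Chernoff1952}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{Cape2019}
J.~Cape, M.~Tang, and C.~E. Priebe, ``On spectral embedding performance and elucidating network structure in stochastic blockmodel graphs,'' \emph{Network Science}, vol.~7, no.~3, pp.~269--291, 2019.

\bibitem{Gallagher2024}
I.~Gallagher, A.~Jones, A.~Bertiger, C.~E. Priebe, and P.~Rubin-Delanchy, ``Spectral embedding of weighted graphs,'' \emph{J. Amer. Statist. Assoc.}, 2024. Numbering follows arXiv:1910.05534.

\bibitem{MuPark2022}
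C.~Mu, Y.~Park, and C.~E. Priebe, ``Dynamic network sampling for community detection,'' arXiv:2208.13921, 2022.

\bibitem{ParkHao2026}
J.~Park and N.~Hao, ``Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs,'' arXiv:2608.10845, 2026.

\bibitem{Mu2022}
C.~Mu, A.~Mele, L.~Hao, J.~Cape, A.~Athreya, and C.~E. Priebe, ``On spectral algorithms for community detection in stochastic blockmodel graphs with vertex covariates,'' \emph{IEEE Trans. Netw. Sci. Eng.}, 2022. Numbering follows arXiv:2007.02156.

\bibitem{Anderson1962}
T.~W. Anderson and R.~R. Bahadur, ``Classification into two multivariate normal distributions with different covariance matrices,'' \emph{Ann. Math. Statist.}, vol.~33, no.~2, pp.~420--431, 1962.

\bibitem{Lanckriet2002}
G.~R.~G. Lanckriet, L.~El~Ghaoui, C.~Bhattacharyya, and M.~I. Jordan, ``A robust minimax approach to classification,'' \emph{J. Mach. Learn. Res.}, vol.~3, pp.~555--582, 2002.

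\end{thebibliography}

\end{document}
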